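\documentclass[onecolumn]{revtex4}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\one}{\mathbf{1}}
\begin{document}

\title{A Logarithmic Law for Simultaneous Attainment of the Pairwise Quantum Chernoff Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
One of $r$ quantum states is to be identified from $n$ copies. If the states commute, the maximum likelihood rule mistakes state $i$ for state $j$ with probability at most $e^{-n\xi_{ij}}$, where $\xi_{ij}$ is their Chernoff distance, and it does so for all pairs at once. For general states, the multiple quantum Chernoff bound guarantees only the exponent of the closest pair. We show that the optimal guarantee for distant pairs is of a different order than in the classical case. In every fixed dimension $d\geq3$, the best exponent that can be guaranteed for all pairs simultaneously, with any number of states, is $\log\xi_{ij}+O(1)$. Thus no fixed fraction of the pairwise distances is attainable in general. The exponent $c\log(1+\xi_{ij})$, with an absolute constant $c$, is attainable in all dimensions, while qubits admit $c\,\xi_{ij}$.
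\end{abstract}
\maketitle

\section{Introduction and main result}

Let $\Sigma=\{\rho_1,\ldots,\rho_r\}$, $r\geq2$, be distinct density matrices on $\mathbb{C}^d$. A \textsl{detector} for $n$ copies is a POVM $E=\{E_1,\ldots,E_r\}$ on $(\mathbb{C}^d)^{\otimes n}$, where outcome $j$ is the decision for $\rho_j$. With a sequence of detectors we associate the \textsl{confusion exponents}
\[
R_{ij}:=\liminf_{n\to\infty}-\frac1n\log\tr\,[\rho_i^{\otimes n}E_j],\qquad i\neq j .
\]
The exponent of the averaged error probability is $\min_{i\neq j}R_{ij}$. The quantum Chernoff distance
\[
\xi_{ij}:=-\log\inf_{0<s<1}\tr\,[\rho_i^{1-s}\rho_j^{s}]
\]
is the optimal error exponent for testing $\rho_i$ against $\rho_j$ alone \cite{Audenaert,ANSV,NSz}. The \textsl{multiple quantum Chernoff bound} (MQCB) is $\xi_{QCB}(\Sigma):=\min_{i\neq j}\xi_{ij}$. Two known facts are our point of departure.

\begin{proposition}\label{known}
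a) Every sequence of detectors has $\min_{i\neq j}R_{ij}\leq\xi_{QCB}(\Sigma)$ \cite{mult}, and some sequence attains equality \cite{Li}.\newline
b) If the states commute, the maximum likelihood detector satisfies
\begin{equation}\label{ML}
R_{ij}\geq\xi_{ij}\qquad\text{for all }i\neq j .
\end{equation}
\end{proposition}

Part b) holds because that detector confuses $\rho_i$ with $\rho_j$ only where the likelihood of $j$ is at least that of $i$. It yields the classical multiple Chernoff bound \cite{Salikhov}, but says more: gross errors are far rarer than slight ones. The full classical region of exponent matrices is described in \cite{Tuncel}.

Before \cite{Li}, Nussbaum \cite{Nussbaum} attained the MQCB when one pair is six times closer than all others. His detector applies the Holevo-Helstrom test to the close pair and treats the remaining states by sample splitting, with an exponent equal to $1/6$ of the next distance. He also suggested applying this decomposition recursively. That raises the question whether every pair can be treated on its own scale, so that (\ref{ML}) holds up to a constant factor. If it cannot, what takes its place?

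Later work improved the factor six to two \cite{AM}, removed the condition \cite{Li}, and gave dimension-free bounds in terms of binary errors \cite{ChengLiu,LeeLami}. These results concern the total error, which is dominated by the closest pair. The nearest negative result known to us is in \cite{MSW}: when one state is tested against two alternatives, the smaller pairwise exponent may be unattainable. The loss there is at most a factor two \cite{AM}. For the present question the loss turns out to be exponential.

\medskip
\textbf{Theorem.} \emph{a) For every $t\geq3$ there is a set of $r=O(t^3)$ faithful states on $\mathbb{C}^3$ such that every detector for $n>2t\log r$ copies has a pair $i\neq j$ with}
\[
\xi_{ij}\geq t\qquad\text{\emph{and}}\qquad\tr\,[\rho_i^{\otimes n}E_j]>(e^{14}t)^{-n}.
\]
\emph{Hence every sequence of detectors has a pair with $\xi_{ij}\geq t$ and $R_{ij}\leq\log t+14$.}

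\emph{Conversely, let $\Sigma$ be any finite set of states on $\mathbb{C}^d$. For each of the following bounds there is a sequence of detectors which satisfies it for all $i\neq j$. Here $c>0$ is an absolute constant.}

\emph{b)} $R_{ij}\geq\log\xi_{ij}-8\log d-7$.

\emph{c)} $R_{ij}\geq(1-2/N)\max\{\xi_{QCB}(\Sigma),\ \log(\xi_{ij}/N)-8\log d-11\}$\emph{, for any given integer $N\geq3$.}

\emph{d)} $R_{ij}\geq c\log(1+\xi_{ij})$.

\emph{e)} $R_{ij}\geq c\,\xi_{ij}$\emph{, provided $d=2$.}
\medskip

By a) and b), in each dimension $d\geq3$ the optimal guarantee is $\log\xi_{ij}$ up to an additive constant. Roughly, the classical error probability $e^{-n\xi_{ij}}$ becomes $\xi_{ij}^{-n}$. By c), the logarithmic law can be combined with any prescribed fraction below one of the MQCB. Part d) shows that its order does not depend on the dimension, and e) that three is the first dimension where the linear law fails.

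The obstruction in a) is a vector nearly orthogonal to all the hypotheses, on which the detector must nevertheless decide. For the converse direction we construct measurements in which each outcome has an exponent of the form $g+\mathrm{const}\cdot e^{-g}\xi_{ij}$, with $g$ and $j$ depending on the outcome. The minimum over $g$ is the logarithm.

\section{Proof of the Theorem}

Inner products are linear in the second argument. A \textsl{form} is a homogeneous complex polynomial.

\subsection{Proof of part a)}

Set $m=\lceil t\rceil$, $\tau=e^{-t}/3$, $\delta=1/(4\sqrt t)$ and $h=\delta/m$. For integers $|x|\leq m^2$, $|y|\leq m$ define
\[
\psi_{xy}=(1,h^2x,hy),\qquad\psi'_{xy}=(h^2x,1,hy).
\]
The orthogonality relation between the two families is a rescaled version of the familiar grid of points and lines with many incidences. Let $\Sigma$ consist of the $r=2(2m^2+1)(2m+1)$ states
\[
\rho_\psi=(1-3\tau^2)\,|\psi\rangle\langle\psi|/\|\psi\|^2+\tau^2\one,
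\]
where $\psi$ runs through both families. If $\psi\perp\psi'$, then $\tr\,[\rho_\psi^{1/2}\rho_{\psi'}^{1/2}]\leq3\tau$, so these states have Chernoff distance at least $t$. Since $\|\psi\|^2\leq2$,
\begin{equation}\label{fat}
|a\rangle\langle a|\leq2|\psi\rangle\langle\psi|+2\tau^2\one\leq8\rho_\psi\qquad\text{if }\|a-\psi\|\leq\tau .
\end{equation}

Put $A=\log t+14$, and suppose that $\tr\,[\rho_i^{\otimes n}E_j]\leq e^{-nA}$ whenever $\xi_{ij}\geq t$. Let $v=(0,0,1)$ and choose $j$ with $\langle v^{\otimes n},E_jv^{\otimes n}\rangle\geq1/r$. By symmetry we may assume that $\rho_j$ belongs to $\psi_{xy}$. Define
\[
f(a)=\frac{\langle v^{\otimes n},E_ja^{\otimes n}\rangle}{\langle v^{\otimes n},E_jv^{\otimes n}\rangle^{1/2}},\qquad U=\frac1n\log|f| .
\]
Then $f$ is a form of degree $n$, and $|f(a)|^2\leq\langle a^{\otimes n},E_ja^{\otimes n}\rangle$ by the Cauchy-Schwarz inequality. In particular
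\begin{equation}\label{U}
U(a)\leq\log\|a\|,\qquad U(v)\geq-\frac{\log r}{2n}.
\end{equation}

Let $b$ run through $1,\ldots,m$ or through $-1,\ldots,-m$, with the sign chosen so that $bxy\leq0$. Then $|x+by|\leq m^2$. The vectors
\[
\psi'_{-x-by,\,b}=o+z_bw,\qquad o=(-h^2x,1,0),\quad w=(-hy,0,1),\quad z_b=hb,
\]
are orthogonal to $\psi_{xy}$. If $\|w'-w\|\leq\tau/2$ and $|z-z_b|\leq\tau/4$, then $o+zw'$ is within distance $\tau$ of $o+z_bw$. So (\ref{fat}) and our assumption give
\[
U(o+zw')\leq-A/2+\tfrac12\log8 .
\]
Let $P(z)=\prod_b(z-z_b)$. The $(k+1)$-th nearest of the points $z_b$ to any $z$ is at distance at least $kh/2$. Outside the open discs $|z-z_b|<\tau/4$ we therefore have
\[
|P(z)|\geq\frac\tau4\,(m-1)!\,(h/2)^{m-1}\geq\frac\tau4\Big(\frac{\delta}{2e}\Big)^m .
\]
The function $f(o+zw')^m/P(z)^n$ is holomorphic outside these discs, including at infinity, where its value is $f(w')^m$. By the maximum principle,
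\[
U(w')\leq-\frac A2+\frac12\log8+\log\frac{2e}{\delta}+\frac1m\log\frac4\tau\leq-\frac A2+\frac12\log t+6=-1 .
\]

Now consider the subharmonic function $z\mapsto U(w+(z,0,0))$. It is at most $-1$ for $|z|\leq\tau/2$. By (\ref{U}) it is at most $8\delta^2=1/(2t)$ for $|z|=3\delta$. The vector $v$ corresponds to $z=hy$, with $|z|\leq\delta$. Hadamard's three circles theorem gives
\[
U(v)\leq\frac1{2t}-\frac{\log3}{\log(6\delta/\tau)}\leq\frac1{2t}-\frac1{t+1}\leq-\frac1{4t}.
\]
For $n>2t\log r$ this contradicts (\ref{U}). The assertion about sequences follows because some pair occurs for infinitely many $n$.

\subsection{Attainable sets of exponents}

For the remaining parts we may assume that the states are faithful. Indeed, $(1-\epsilon)\rho_i+\epsilon\one/d$ dominates $(1-\epsilon)\rho_i$, so a detector built for the perturbed states loses at most $-\log(1-\epsilon)$ in each exponent. As $\xi_{ij}$ is lower semicontinuous in the states, it suffices to let $\epsilon\to0$ slowly with $n$.

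A \textsl{label} is a vector $\ell\in[0,\infty)^r$. Inequalities and expressions such as $(\ell-\epsilon)_+$ are meant coordinatewise. Call a bounded set $\mathcal C$ of labels \textsl{attainable} if there are finite POVMs $\{E_x\}$ on $(\mathbb C^d)^{\otimes n}$ and labels $\ell(x)\in\mathcal C$ such that
\begin{equation}\label{att}
\sum_xe^{n\ell_i(x)}\,\tr\,[\rho_i^{\otimes n}E_x]\leq e^{o(n)},\qquad i=1,\ldots,r .
\end{equation}
We use this notion in two ways. First, suppose that each $\ell\in\mathcal C$ is assigned an index $j$ with $\ell_i\geq b_{ij}$ for all $i\neq j$. Deciding for that index gives $R_{ij}\geq b_{ij}$. Second, we may measure a bounded number of consecutive blocks of $\beta_1n,\beta_2n,\ldots$ copies, choosing each $\beta_s$ and each attainable set from a finite list according to the earlier outcomes. By successive conditioning, the total label $\sum_s\beta_s\ell^{(s)}$ again satisfies (\ref{att}).

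Let $H=\mathbb C^{d\times d}$, with $\langle a,b\rangle=\tr\,[a^*b]$ and unit sphere $S$. The purifications of $\rho_i$ form the set $K_i=\{a:aa^*=\rho_i\}\subset S$. Put $K=\bigcup_iK_i$ and $\zeta_{ij}=-2\log\|\rho_i^{1/2}\rho_j^{1/2}\|_1$. Then
\begin{equation}\label{fid}
|\langle a,b\rangle|^2\leq e^{-\zeta_{ij}}\quad(a\in K_i,\ b\in K_j),\qquad\zeta_{ij}\geq\xi_{ij},
\end{equation}
where the second inequality is \cite[Theorem 6]{ANSV}. The random purification theorem \cite{TWZ,GML} states that there is a channel which, for every $\rho$, maps $\rho^{\otimes n}$ to the Haar average of $|\rho^{1/2}U\rangle\langle\rho^{1/2}U|^{\otimes n}$ over unitaries $U$. It therefore suffices to construct measurements for the states $a^{\otimes n}$, $a\in K_i$, with bounds uniform in $a$.

The symmetric subspace $\mathrm{Sym}^mH$ has dimension $D_m$, a polynomial in $m$. Its identity operator is \cite{Harrow}
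\begin{equation}\label{cov}
\one=D_m\int_S|u\rangle\langle u|^{\otimes m}du=D_m\sum_yw_y|u_y\rangle\langle u_y|^{\otimes m}.
\end{equation}
Here $du$ is the uniform probability measure, and the finite convex combination exists by Carath\'eodory's theorem. We also use the pseudometric $\theta(u,v)=\min_{|z|=1}\|u-zv\|$ on $S$, for which
\[
|\langle u,v\rangle|=1-\theta(u,v)^2/2\leq e^{-\theta(u,v)^2/2}.
\]

A form $p$ of degree $q\geq1$ is \textsl{$\ell$-admissible} if $|p|\leq1$ on $S$ and $|p|^2\leq e^{-q\ell_i}$ on each $K_i$. A product of admissible forms is admissible for the average of their labels, weighted by degree. Define
\[
\Phi_\ell(u)=\sup\{|p(u)|^{1/\deg p}:p\text{ is }\ell\text{-admissible}\},\qquad u\in S .
\]
This is an extremal function in the sense of Siciak \cite{Siciak}. It is positive, since small multiples of linear forms are admissible.

\begin{proposition}\label{key}
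Let $\mathcal C$ be a nonempty compact convex set of labels and $\mathcal E$ a finite set of labels. Assume that every pair $u,v\in S$ satisfies one of the following:

(C) $\Phi_\ell(u)\Phi_\ell(v)\geq|\langle u,v\rangle|$ for some $\ell\in\mathcal C$;

(E) $\Phi_\ell(u)=\Phi_\ell(v)=1$ for some $\ell\in\mathcal E$.

\noindent Then $(1-\beta)^2\mathcal C\cup\beta^2\mathcal E$ is attainable for $\beta=1/N$ and every integer $N\geq2$. If $\mathcal E$ is empty, $\mathcal C$ is attainable.
\end{proposition}

The proof needs an approximation lemma, which rests on Carleman's formula for recovering a holomorphic function from a boundary arc \cite{Aizenberg}.

\begin{lemma}\label{carleman}
For every $\epsilon>0$ there is $\kappa\in(0,\epsilon]$ with the following property. Let $u\in S$, let $p$ be $\ell$-admissible of degree $q$ with $|p(u)|\geq e^{-\kappa q}$, and let $m$ be a multiple of $q$. Then there is a form $f$ of degree $m$ such that $f/2$ is $(\ell-6\epsilon)_+$-admissible and
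\[
|f(a)-\langle u,a\rangle^m|\leq e^{-\kappa m},\qquad a\in S .
\]
\end{lemma}

\begin{proof}
Let $\|a\|_i$ be the operator norm of $\rho_i^{-1/2}a$. The singular value decomposition and the maximum principle in the polydisc show that
\begin{equation}\label{shilov}
\max_{K_i}|p|=\max_{\|a\|_i\leq1}|p|\qquad\text{for every form }p .
\end{equation}
For $z\in\mathbb C$ put $\gamma_za=za+(1-z)\langle u,a\rangle u$. This map is unitary if $|z|=1$. Let $\mu$ be normalized length on the unit circle. Choose an arc $I$ around $1$, with $0<\mu(I)\leq1/2$, so short that $\|\gamma_za\|_i\leq1+\epsilon$ for all $z\in I$, $u\in S$, $i$ and $a\in K_i$.

Define $\kappa$ by $\epsilon\mu(I)=2\kappa(1-\mu(I))$. There is a bounded outer function $\chi$ on the unit disc with $\chi(0)=1$, whose boundary modulus is $e^\epsilon$ on $I$ and $e^{-2\kappa}$ elsewhere. Let $h=(p/p(u))^{m/q}$. The mean value property gives
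\[
\langle u,a\rangle^m=h(\gamma_0a)=\int\chi(z)^mh(\gamma_za)\,d\mu(z).
\]
Let $f(a)$ be the integral over $I$. On $S$ the remaining part is at most $e^{-2\kappa m}e^{\kappa m}$ in modulus, so also $|f|\leq2$. On $K_i$, (\ref{shilov}) gives $|f|\leq e^{(2\epsilon+\kappa)m}e^{-m\ell_i/2}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{key}]
Fix $\epsilon>0$, take $\kappa$ from Lemma \ref{carleman}, and set $\sigma=\kappa/(4N)$. Let $M$ bound all coordinates of the labels in $\mathcal C$. By compactness of $S\times S$, and after raising forms to suitable powers, we find a degree $q$ and finitely many triples $(\ell,p,p')$, with $p,p'$ $\ell$-admissible of degree $q$, such that every $(u,v)$ has a triple satisfying
\begin{align}
\ell\in\mathcal C,&\qquad|p(u)p'(v)|>e^{-\sigma q}|\langle u,v\rangle|^q,\qquad\text{or}\label{caseC}\\
\ell\in\mathcal E,&\qquad|p(u)p'(v)|>e^{-\sigma q}.\label{caseE}
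\end{align}
We first decompose the identity into operators that have the required bounds but need not be positive. Then we restore positivity.

\medskip\noindent\textit{Step 1: a signed decomposition.}
A \textsl{kernel} of degree $m$ is a linear combination of functions $f(a)\overline{f'(b)}$, where $f,f'$ are forms of degree $m$. Such a product is an \textsl{$\ell$-pair} if both forms are $\ell$-admissible. Write $\|X\|_S=\max_{a,b\in S}|X(a,b)|$ and $\Gamma_{uv}(a,b)=\langle u,a\rangle\langle b,v\rangle$. The \textsl{weight} of a linear combination is the sum of the moduli of its coefficients. By (\ref{cov}), every kernel of degree $m$ satisfies
\begin{equation}\label{expand}
X=D_m^2\iint X(u,v)\,\Gamma_{uv}^m\,du\,dv .
\end{equation}
Hence it is a finite combination of the $\Gamma^m_{uv}$ of weight at most $D_m^2\|X\|_S$. Note that $\Gamma_{uv}$ is a $0$-pair, and that $e^{-M}\Gamma_{uv}$ is an $\ell$-pair for every $\ell\in\mathcal C$.

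In case (\ref{caseC}) put
\[
W(a,b)=\langle b,a\rangle^q-\alpha\,p(a)\overline{p'(b)},\qquad\alpha=\frac{\langle v,u\rangle^q}{p(u)\overline{p'(v)}} .
\]
Then $|\alpha|\leq e^{\sigma q}$ and $W(u,v)=0$. As there are finitely many triples, $|W(a,b)|$ is bounded on $S\times S$ by a fixed multiple of $\theta(u,a)+\theta(v,b)$. Thus $\|\Gamma_{uv}^{m_0}W\|_S\to0$ as $m_0\to\infty$, uniformly in $(u,v)$. Fix a positive multiple $m_0$ of $q$ such that
\[
\|\Gamma_{uv}^{m_0}W\|_S\leq\tau:=e^{-Mq}(e^{2\sigma q}-e^{\sigma q}),\qquad\kappa m_0\geq Mq .
\]
For a large integer $k$ set $m=km_0$ and $n=Nm$.

We claim that each $\Gamma_{uv}^m\langle b,a\rangle^{kq}$ is a combination, of weight at most $7D_n^2e^{2\sigma kq}$, of kernels of two kinds:

(1) $Z\,\Gamma_{u'v'}^m$, where $Z$ is an $\ell$-pair of degree $kq$ and $\ell\in\mathcal C$;

(2) $Z\,\langle b,a\rangle^{kq}$, where $Z$ is an $(\ell-6\epsilon)_+$-pair of degree $m$ and $\ell\in\mathcal E$.

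\noindent In case (\ref{caseC}), the binomial theorem gives
\[
\Gamma_{uv}^m\langle b,a\rangle^{kq}=\sum_{l=0}^k\binom kl\big(\alpha\,p(a)\overline{p'(b)}\big)^{k-l}X_l,\qquad X_l=\Gamma_{uv}^{m_0(k-l)}(\Gamma_{uv}^{m_0}W)^l .
\]
The kernel $X_l$ has degree $m+lq\leq n$, and $\|X_l\|_S\leq\tau^l$. Expand it by (\ref{expand}) and write
\[
\Gamma_{u'v'}^{m+lq}=e^{Mlq}\,(e^{-M}\Gamma_{u'v'})^{lq}\,\Gamma_{u'v'}^m .
\]
All resulting terms are of kind (1), with total weight at most $D_n^2(e^{\sigma q}+\tau e^{Mq})^k=D_n^2e^{2\sigma kq}$.

In case (\ref{caseE}), Lemma \ref{carleman} applies to $(p,u)$ and to $(p',v)$. It gives $\Gamma_{uv}^m=4Z+Y$, with $Z$ as in (2) and $\|Y\|_S\leq3e^{-\kappa m}$. Expanding $Y\langle b,a\rangle^{kq}$ in the same way as $X_k$ produces terms of kind (1), of weight at most $3D_n^2e^{-\kappa m}e^{Mkq}\leq3D_n^2$. This proves the claim.

Now write $\langle b,a\rangle^n$ as $\langle b,a\rangle^m$ times $s_0=(N-1)m_0/q$ factors $\langle b,a\rangle^{kq}$. Expand the first factor by (\ref{expand}), and absorb the others one at a time by the claim. When a term of kind (2) appears, stop processing that term and expand its remaining power of $\langle b,a\rangle$ into $0$-pairs. We arrive at
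\begin{equation}\label{signed}
\langle b,a\rangle^n=\sum_xc_x\,f_x(a)\overline{f'_x(b)},
\end{equation}
where the $x$-th term is an $\ell(x)$-pair of degree $n$. For a term that was never stopped, $\ell(x)\in(1-\beta)\mathcal C$ by convexity. For a stopped term we can take $\ell(x)=\beta(\ell-6\epsilon)_+$ with $\ell\in\mathcal E$. Since $s_0$ does not depend on $k$, for large $k$
\[
D_n\sum_x|c_x|\leq D_n^5(7D_n^2)^{s_0}e^{2\sigma n}\leq e^{3\sigma n}.
\]

\medskip\noindent\textit{Step 2: two families of operators.}
Identify a form $f$ of degree $n$ with the vector $\hat f\in\mathrm{Sym}^nH$ for which $f(a)=\langle\hat f,a^{\otimes n}\rangle$. Identify an operator $X$ with the kernel $\langle b^{\otimes n},Xa^{\otimes n}\rangle$. By (\ref{cov}) and (\ref{expand}), $\|\hat f\|^2\leq D_n\max_S|f|^2$, and the operator norm satisfies $\|X\|\leq D_n^2\|X\|_S$. Define the \textsl{cost} of a positive operator $X$ carrying the label $\ell$ as
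\[
\max_i\max_{a\in K_i}e^{n\ell_i}\langle a^{\otimes n},Xa^{\otimes n}\rangle .
\]

Let $G_x$ be the Hermitian part of $c_x|\hat f'_x\rangle\langle\hat f_x|$, and let
\[
B_x=\tfrac12|c_x|\big(|\hat f_x\rangle\langle\hat f_x|+|\hat f'_x\rangle\langle\hat f'_x|\big)
\]
carry the label $\ell(x)$. Then $\pm G_x\leq B_x$, and $\sum_xG_x=\one$ by (\ref{signed}). The total cost of the $B_x$ is at most $e^{3\sigma n}$. With $\eta=e^{-3\sigma n}/2$ we have $\bar B:=\eta\sum_xB_x\leq\one/2$.

Next use the finite sum (\ref{cov}) in degree $n$. By (\ref{caseC}) or (\ref{caseE}) with $u=v=u_y$, Lemma \ref{carleman} provides a form $f_y$ approximating $\langle u_y,\cdot\rangle^n$. Put $T_y=D_nw_y|\hat f_y\rangle\langle\hat f_y|$. Its label is $(\ell-6\epsilon)_+$ for some $\ell\in\mathcal C\cup\mathcal E$, and the total cost of the $T_y$ is at most $4D_n$. Let $\bar T=\sum_yT_y$ and $V=\one-\bar T$. Since $3\sigma N<\kappa$, for large $k$
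\[
\|V\|\leq3D_n^3e^{-\kappa n}\leq\eta^N/4,\qquad\tfrac14\one\leq\bar T-\bar B\leq2\cdot\one .
\]

\medskip\noindent\textit{Step 3: positivity.}
On $N$ blocks of $n$ copies, two telescoping sums give
\[
\one^{\otimes N}=\bar B^{\otimes N}+\sum_{s=1}^N\Big[\bar B^{\otimes(s-1)}\otimes(\bar T-\bar B)+\one^{\otimes(s-1)}\otimes V\Big]\otimes\bar T^{\otimes(N-s)} .
\]
In the first $s-1$ positions substitute $\bar B=\eta\sum B_x$ and $\one=\sum G_x$. In the last $N-s$ positions substitute $\bar T=\sum T_y$. The $s$-th summand becomes a sum of operators
\[
\Big[\eta^{s-1}B_{\mathbf x}\otimes(\bar T-\bar B)+G_{\mathbf x}\otimes V\Big]\otimes T_{\mathbf y},
\]
where $B_{\mathbf x}=B_{x_1}\otimes\cdots\otimes B_{x_{s-1}}$, and similarly for $G_{\mathbf x}$ and $T_{\mathbf y}$. The relation $\pm G\leq B$ is preserved by tensor products. Hence $\pm G_{\mathbf x}\otimes V\leq\|V\|B_{\mathbf x}\otimes\one$, and each of these operators is positive and at most $3B_{\mathbf x}\otimes\one\otimes T_{\mathbf y}$. Expanding the first $N-1$ factors of $\bar B^{\otimes N}$ likewise, we obtain a POVM on the $Nn$ copies.

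Give each outcome the sum of its $N-1$ block labels, divided by $N$. Cost is submultiplicative, so for large $k$ the total cost is at most
\[
3(N+1)(4D_ne^{3\sigma n})^{N-1}\leq e^{4\epsilon Nn}.
\]
If all block labels come from $\mathcal C$, convexity shows that the outcome's label dominates $(1-\beta)^2\ell-6\epsilon$ for some $\ell\in\mathcal C$. Otherwise it dominates $\beta^2\ell-6\epsilon$ for some $\ell\in\mathcal E$. Relabel it by $(1-\beta)^2\ell$ or $\beta^2\ell$ respectively. The sum in (\ref{att}), for $Nn$ copies, is then at most $e^{10\epsilon Nn}$.

Other sample sizes are handled by discarding fewer than $N^2m_0$ copies. Finally let $\epsilon\to0$ slowly and, if $\mathcal E$ is empty, also $N\to\infty$.
\end{proof}

To verify (C) and (E) we use functions
\[
\varphi(a)=C\prod_k|\langle w_k,a\rangle|^{\alpha_k},\qquad w_k\in S,\quad\alpha_k>0,\quad\sum_k\alpha_k=1 .
\]
If $\varphi\leq1$ on $S$ and $\varphi^2\leq e^{-\ell_i}$ on each $K_i$, then $\Phi_\ell\geq\varphi$. To see this, take rational $\alpha'_k\geq(1-\eta)\alpha_k$ with sum one, and replace $C$ by $C^{1-\eta}e^{-\eta\max_i\ell_i/2}$. A power of the new function is the modulus of an $\ell$-admissible form. Now let $\eta\to0$.

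One example will be needed twice. Let $\psi\in K_j$ and $u\in S$ with $\nu=|\langle\psi,u\rangle|^2>0$. Write $u=\langle\psi,u\rangle\psi+(1-\nu)^{1/2}w$ with a unit vector $w\perp\psi$, and set
\[
\varphi_{\psi,u}(a)^2=\Big(\frac{|\langle\psi,a\rangle|^2}{\nu}\Big)^{\nu}\Big(\frac{|\langle w,a\rangle|^2}{1-\nu}\Big)^{1-\nu},
\]
omitting the second factor if $\nu=1$. By the arithmetic-geometric mean inequality, $\varphi_{\psi,u}\leq1$ on $S$, with equality at $u$. Since $\nu^{-\nu}(1-\nu)^{-(1-\nu)}\leq2$, (\ref{fid}) gives
\begin{equation}\label{phi}
\varphi_{\psi,u}(a)^2\leq2e^{-\nu\zeta_{ij}}|\langle w,a\rangle|^{2(1-\nu)},\qquad a\in K_i .
\end{equation}
For $u,v\in S$ we also define
\[
Q(a)=\langle u,a\rangle\langle v,a\rangle,\qquad\Delta=\max_K|Q|\leq1 .
\]
By (\ref{shilov}) no nonzero form vanishes on $K$. By compactness, $\Delta$ is therefore bounded away from zero.

\subsection{Proof of parts b) and c)}

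\begin{proposition}\label{sharp}
There is an attainable convex set $\mathcal C$ such that every $\ell\in\mathcal C$ has an index $j$ and a number $g\geq0$ with
\begin{equation}\label{tradeoff}
\ell_i\geq g+\frac{e^{-g}\zeta_{ij}}{32d^8}-4\qquad\text{for all }i .
\end{equation}
\end{proposition}

\begin{proof}
The quadratic forms on $H$ make up a space of dimension $J\leq d^4$. Choose Fekete points $\psi_1,\ldots,\psi_J\in K$, that is, points maximizing the modulus of the evaluation determinant of a basis. The corresponding Lagrange interpolation forms are bounded by one on $K$. So, given $u$ and $v$, one of these points, say $\psi\in K_j$, satisfies
\[
\Delta/J\leq s_us_v\leq\Delta,\qquad s_u=|\langle u,\psi\rangle|,\quad s_v=|\langle v,\psi\rangle| .
\]
Assume $s_u\leq s_v$ and put $\alpha=s_us_v/32$. We show that (C) holds for the label
\begin{equation}\label{label}
\ell_i=\Big(g+\frac{e^{-g}\zeta_{ij}}{32J}-4\Big)_+,\qquad g=-\log\Delta .
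\end{equation}

Suppose first that $s_u\leq2\theta(u,v)$. Let
\[
\varphi(a)^2=|Q(a)|^{1-\alpha}\Big(\frac{|\langle\psi,a\rangle|^2}{s_us_v}\Big)^{\alpha}.
\]
For $a\in S$ put $t^2=\theta(u,a)^2+\theta(v,a)^2\geq\theta(u,v)^2/2$. Then $|Q(a)|\leq e^{-t^2/2}$ and $|\langle\psi,a\rangle|\leq s_u+\theta(u,a)\leq4t$. Using $\log x\leq x/e$, we get
\[
\log\varphi(a)^2\leq-\frac{(1-\alpha)t^2}{2}+\frac{t^2}{2e}\leq0 .
\]
Moreover $\varphi(u)\varphi(v)=|\langle u,v\rangle|^{1-\alpha}\geq|\langle u,v\rangle|$. On $K_i$,
\[
\varphi^2\leq\Delta\,(s_us_v)^{-2\alpha}e^{-\alpha\zeta_{ij}}\leq2\Delta e^{-\alpha\zeta_{ij}}.
\]
Since $\alpha\geq\Delta/(32J)$, this gives (C).

Suppose now that $s_u>2\theta(u,v)$. Then $\theta(u,v)<\Delta^{1/2}/2$. For $a\in K$, the smaller of $|\langle u,a\rangle|$ and $|\langle v,a\rangle|$ is at most $\Delta^{1/2}$, and they differ by at most $\theta(u,v)$. So both are at most $\frac32\Delta^{1/2}$. Also $s_v\leq\frac32s_u$, whence $s_v^2\geq s_u^2\geq\alpha$.

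In the notation of (\ref{phi}) we thus have $\alpha\leq\nu\leq9\Delta$, and $(1-\nu)|\langle w,a\rangle|^2\leq9\Delta$ for $a\in K$. Consequently, on $K_i$,
\[
\varphi_{\psi,u}^2\leq2e^{-\alpha\zeta_{ij}}\cdot9\Delta\,\nu^{-\nu}(1-\nu)^{-(1-\nu)}\leq36\Delta e^{-\alpha\zeta_{ij}}.
\]
The same holds for $\varphi_{\psi,v}$. As $\log36<4$, we obtain $\Phi_\ell(u)=\Phi_\ell(v)=1$, and again (C).

Let $\mathcal C$ be the convex hull of the labels (\ref{label}). Here $g$ runs through a compact interval of $[0,\infty)$ containing all values of $-\log\Delta$, and $j$ runs through the at most $J$ indices of the Fekete points. By Proposition \ref{key}, $\mathcal C$ is attainable.

Consider a convex combination with weights $\lambda_k$ and parameters $(g_k,j_k)$, and put $g=\sum_k\lambda_kg_k$. By Jensen's inequality $\sum_k\lambda_ke^{-g_k}\geq e^{-g}$. Some index $j$ contributes at least $e^{-g}/J$ to this sum. This proves (\ref{tradeoff}).
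\end{proof}

For all real $g$ and $y>0$,
\begin{equation}\label{log}
g+ye^{-g}\geq1+\log y .
\end{equation}
Thus (\ref{tradeoff}) implies $\ell_i\geq\log\zeta_{ij}-8\log d-7$, and part b) follows from (\ref{fid}).

For part c), write $\xi_0=\xi_{QCB}(\Sigma)$ and split the sample into $N$ blocks of $m$ copies. Let $\Lambda$ denote the sum of the block labels, so that the total label is $\Lambda/N$. Measure blocks $1,\ldots,N-1$ in turn with the POVM of Proposition \ref{sharp}, until a label with $\min_i\ell_i<\xi_0$ occurs.

If this never happens, decide for the index $j$ that belongs to the average label. Then
\[
\Lambda_i\geq(N-1)\max\{\xi_0,\ \log\zeta_{ij}-8\log d-7\}.
\]

Otherwise let $j$ be the index of the last label observed. Its parameter satisfies $g<\xi_0+4$. Apply the detector of Proposition \ref{known}a) to the unused blocks among the first $N-1$, and call its decision $k$. (If there are none, choose $k$ arbitrarily.) Apart from the block that gave $j$, each of the first $N-1$ blocks now contributes at least $\xi_0$ to $\Lambda_i$, for every $i\neq k$.

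We use the last block to verify $k$. Define $\lambda$ by $4d\lambda=e^{-2N\xi_0}$, and let $P$ be the spectral projection of $\rho_k$ for the eigenvalues above $\lambda$. Measure $P$ on each copy, and accept if it occurs at least $m/2$ times. We have $\tr\,[\rho_k(\one-P)]\leq d\lambda$ and $\tr\,[\rho_iP]\leq\tr\,[\rho_i\rho_k]/\lambda\leq e^{-\xi_{ik}}/\lambda$. Hence $\rho_k$ is rejected with probability at most $e^{-mN\xi_0}$, and $\rho_i$ is accepted with probability at most $(16d\,e^{2N\xi_0-\xi_{ik}})^{m/2}$.

On acceptance decide for $k$. Then, for $i\neq k$,
\[
\Lambda_i\geq(N-2)\xi_0+\big(\tfrac12\xi_{ik}-\tfrac12\log(16d)-N\xi_0\big)_+\geq(N-2)\max\Big\{\xi_0,\ \frac{\xi_{ik}-\log(16d)}{2N}\Big\}.
\]
On rejection decide for $j$. Then for all $i$, including $i=k$,
\[
\Lambda_i\geq(N-2)\xi_0+\Big(\frac{e^{-\xi_0-4}\zeta_{ij}}{32d^8}-4\Big)_+ .
\]
By (\ref{log}), with $g=0$ in the first case and $g=\xi_0$ in the second, both bounds imply the one stated in c).

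\subsection{Proof of parts d) and e)}

We treat small and large distances separately. The next lemma uses purification followed by the covariant measurement (\ref{cov}), as in \cite{PSTW}, and adds a verification step.

\begin{lemma}\label{small}
The set consisting of the $r$ labels $(\zeta_{ij}/16)_i$ and the constant label $1/80$ is attainable.
\end{lemma}

\begin{proof}
Measure $m=\lfloor n/2\rfloor$ purified copies with the finite POVM (\ref{cov}). For the outcome $u_y$, let $\psi\in K_j$ be a $\theta$-nearest point of $K$. Measure $|\psi\rangle\langle\psi|$ on each of $m$ further copies, and accept if it occurs at least $m/2$ times.

Let $a\in K_i$ be the true vector and $s=|\langle\psi,a\rangle|$. Since $\theta(u_y,a)\geq\theta(\psi,a)/2$, the outcome $y$ has probability at most $D_mw_ye^{-m(1-s)/2}$. Given $y$, acceptance has probability at most $\min(1,2s)^m$, and rejection at most $\min(1,2\sqrt{1-s^2})^m$. Now
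\[
e^{-(1-s)/2}\min(1,2s)\leq s^{1/4}\leq e^{-\zeta_{ij}/8},\qquad e^{-(1-s)/2}\min(1,2\sqrt{1-s^2})\leq e^{-1/40}.
\]
For the first inequality, distinguish $s\leq1/2$ and $s>1/2$. For the last, distinguish $s\leq0.95$ and $s>0.95$.
\end{proof}

\begin{lemma}\label{large}
There is an attainable set in which every label has an index $j$ with $\ell_i\geq\frac1{48}\log\zeta_{ij}-1$ for all $i\neq j$.
\end{lemma}

\begin{proof}
For an integer $L\geq0$, let $\mathcal C_L$ consist of the constant label $L$. Let $\mathcal E_L$ consist of the $r$ labels $((e^{-2L}\zeta_{ij}-1)_+)_i$. If $\Delta\leq e^{-L}$, then $\varphi=|Q|^{1/2}$ shows that (C) holds. Otherwise some $\psi\in K$ has $|\langle\psi,u\rangle|^2\geq e^{-2L}$ and $|\langle\psi,v\rangle|^2\geq e^{-2L}$, and (\ref{phi}) gives (E). By Proposition \ref{key} with $N=2$, the set $\frac14\mathcal C_L\cup\frac14\mathcal E_L$ is attainable. Call this the measurement of \textsl{level} $L$, and call an outcome of the second type an \textsl{exit}.

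Start at a level $L_0$ with $e^{3L_0}\geq\max_{i,j}\zeta_{ij}$. At level $L$, measure a fresh block of $2^{-L-3}n$ copies. After an exit, pass to level $L-1$, or stop if $L=0$. Without an exit, stay at level $L$. Stop in any case once half of the sample has been used.

If no exit occurs, then $\ell_i\geq L_0/8$ and any $j$ will do. Otherwise let $L$ be the level of the last exit and $j$ its index. The blocks with an exit contain at most $n/4$ copies in all. If $L\geq1$, the other measured blocks therefore contain at least $n/4$ copies, and they have level at least $L-1$. For every $L\geq0$ we get
\[
\ell_i\geq\frac{L-1}{16}+2^{-L-5}(e^{-2L}\zeta_{ij}-1)\geq\frac1{48}\big(3L+e^{-3L}\zeta_{ij}\big)-1 .
\]
Now apply (\ref{log}).
\end{proof}

For part d), apply Lemma \ref{small} to one half of the sample and Lemma \ref{large} to the other. Decide for the index given by the first half. If that half gives the constant label, use the index from the second half. Then
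\[
R_{ij}\geq\tfrac12\min\Big\{\frac{\zeta_{ij}}{16},\ \frac1{80}+\Big(\frac{\log\zeta_{ij}}{48}-1\Big)_+\Big\}\geq c\log(1+\xi_{ij}).
\]

For part e), let $d=2$ and let $(k,l)$ be a pair of maximal Chernoff distance. Choose rank one projections $P_k\leq2\rho_k$ and $P_l\leq2\rho_l$. Then $\tr\,[\rho_iP_k]\leq2e^{-\xi_{ik}}$ and $\tr\,[P_kP_l]\leq4e^{-\xi_{kl}}$. The projections $\one-P_k$ and $P_l$ are spanned by unit vectors at squared distance at most $2\,\tr\,[P_kP_l]$. Hence $\one-P_k\leq2P_l+4\,\tr\,[P_kP_l]\,\one$, and
\[
\tr\,[\rho_i(\one-P_k)]\leq4e^{-\xi_{il}}+16e^{-\xi_{kl}}\leq20e^{-\xi_{il}}.
\]
Measure $P_k$ on each copy and choose $j\in\{k,l\}$ by majority. Under $\rho_i$, the outcome $j$ has probability at most $(80e^{-\xi_{ij}})^{n/2}$. So the two labels $((\xi_{ij}/2-3)_+)_i$ form an attainable set. Using it in place of Lemma \ref{large} in the proof of d) gives $R_{ij}\geq c\,\xi_{ij}$. This completes the proof of the Theorem.

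\section{Conclusions}

The MQCB has the same form in classical and quantum statistics, but the maximum likelihood inequality (\ref{ML}) from which it follows classically does not carry over. From dimension three on, the exponent that can be guaranteed for a distant pair is the logarithm of its distance. In particular, no recursion of the kind suggested in \cite{Nussbaum} can give every pair a fixed fraction of its own distance, however the sample is divided or measured.

It matters that the decision must be one of the hypotheses. The estimator of \cite{Haah} may return any state $\hat\rho$, and its density is bounded by $\|\rho^{1/2}\hat\rho^{1/2}\|_1^{2n}$ up to a polynomial factor. Its exponent is thus linear in the distance. Classically, restricting the answer to the model preserves linearity. Part a) shows that in the quantum case it does not.

We have not determined whether the term $\log d$ in b) is needed, or whether the factor $1-2/N$ in c) can be removed. The best factor $c_r$ for which $R_{ij}\geq c_r\xi_{ij}$ can always be achieved with $r$ states is also open. Dividing the sample among the pairs as in \cite{exp-decay}, measuring each part so as to preserve the fidelity of its pair \cite{FC}, and applying maximum likelihood gives $c_r\geq1/(r(r-1))$. Part a) gives $c_r=O(r^{-1/3}\log r)$ along a sequence of $r$, already for qutrits.

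\end{document}
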